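# Minimax Regret for Function Networks on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives are computed by a network of unknown functions whose intermediate outputs are revealed at each evaluation. Existing regret bounds for optimizing such networks leave a polynomial gap once a hidden layer is wider than the input. We determine the noise-free minimax simple and cumulative regret, up to logarithmic factors, for every directed acyclic graph. Nodes may be Hölder functions of any smoothness or Lipschitz functions in a Matérn space. The effective dimension of a node is the value of a maximum flow from the inputs, in which every node has unit capacity and a node of smoothness $\beta<1$ multiplies flow by $1/\beta$. Our bounds also identify the dependence on the Lipschitz constants. The same dimension governs Lipschitz networks with noisy measurements, and regression with hidden intermediate values.

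## 1 Introduction

Expensive objectives are often computed in stages. Manufacturing lines, coupled simulators and training pipelines pass the output of one unknown function to the next, and usually record the intermediate values. Such an objective is called a *function network* (Astudillo and Frazier, 2021). A basic question is: how many evaluations does it take to optimize one, and how does the answer depend on the graph?

The usual method fits one model per node and propagates uncertainty to the output. The sharpest analysis we know is due to Li and Scarlett (2022). They consider noise-free cascades of $m$ layers, each $L$-Lipschitz and of norm at most $B$ in a Matérn space of smoothness $\nu$. For $1\le\nu<d$, their bounds on the cumulative regret of multi-output cascades after $T$ evaluations take the form
$$
\Omega\big(B(cL)^{m-1}T^{1-\nu/d}\big)\qquad\text{and}\qquad \tilde O\big(5^mBL^{m-1}T^{1-\nu/d_{\max}}\big),\tag{1}
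$$
where $d$ is the input dimension and $d_{\max}$ is the largest width. The exponents disagree whenever $d_{\max}>d$. To our knowledge, no matching bounds are available for general graphs or for nodes of unequal smoothness.

In this work, we close this gap. A node only needs to be learned on the arguments that the network can produce. We compute how large this set can be, and show that its size determines the regret.

### 1.1 Contributions

Theorem 1 gives an explicit function $\varepsilon(\cdot)$ of the graph and its parameters such that the minimax simple regret is $\tilde\Theta(\varepsilon(T))$ and the minimax cumulative regret is $\tilde\Theta(\sum_{t\le T}\varepsilon(t))$. The hidden factors do not depend on the norms or the Lipschitz constants. Optimism attains both rates, and Thompson sampling satisfies the cumulative upper bound under every prior on the class.

We then evaluate $\varepsilon$. Theorem 2 shows that $\varepsilon(T)\asymp T^{-1/\kappa}$, where $\kappa$ is computed from one generalized maximum flow per node. For wide cascades with $\nu>1$, Corollary 1 shows that neither expression in (1) describes the minimax regret. The correct power of $T$ is $1-\nu/d$, and it comes with the factor $L^{\nu(m-1)}$. The main technical step is Lemma 3: a network of independent random functions produces reachable sets of essentially the largest possible size, on every graph.

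Finally, we treat noise. Theorem 3 gives minimax regret $\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$ for Lipschitz networks with noisy measurements. Theorem 4 gives the minimax regression rate for every architecture.

### 1.2 Related work

**Function networks.** Astudillo and Frazier (2021) prove consistency of an expected improvement rule. Kusakawa et al. (2022) study cascades, and Sussex et al. (2023) bound regret on noisy graphs through the information gain of each node on its full domain. Li and Scarlett (2022) state their upper bound in terms of a sum of posterior standard deviations. Its explicit form in (1) uses a conjecture of Vakili (2022), proved up to logarithms by Iwazaki (2025). They also bound the simple regret of a non-adaptive design. For a single Matérn node, the optimal simple regret is $T^{-\nu/d}$ (Bull, 2011).

Our upper bound follows a known pattern: control a composition by the errors of its components at the visited points, then sum those errors with a potential argument. Li and Scarlett (2022) use this pattern for cascades, and Bayrooti et al. (2025) use it for Bellman recursions. Our counting argument is of eluder type (Russo and Van Roy, 2014) and uses the determinant doubling of Awerbuch and Kleinberg (2008). What is new is the two-sided estimate of the reachable sets, and the rates that follow from it.

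**Compositional regression.** Schmidt-Hieber (2020) obtains rates in terms of in-degrees and an effective smoothness, which we also use. His matching lower bound assumes that no in-degree exceeds the width of an earlier layer. Nagler and Langer (2026) obtain upper bounds when the intermediate Minkowski dimensions are given. We compute the worst case of these dimensions from the graph.

**Random maps and flows.** Collision estimates are a classical way to bound the dimension of a random image (Kahane, 1985). Random relay maps are known to attain cut bounds in network coding (Ahlswede et al., 2000; Avestimehr et al., 2011). Lemma 3 combines these ideas under smoothness constraints. For flows with gains, see Ahuja et al. (1993).

## 2 Problem formulation

Fix a known directed acyclic graph with node set $V$. Its $d$ parentless nodes are the inputs, and $U$ denotes the remaining nodes. Every node has a directed path to the output $o\in U$. A node $v\in U$ has parents $\mathrm{pa}(v)$, in-degree $d_v$, and an unknown function $f_v:[0,1]^{d_v}\to[0,1]$.

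A point $x\in[0,1]^d$ determines the node values by
$$
y_i(x)=x_i\ \text{ for inputs }i,\qquad z_v(x)=(y_p(x))_{p\in\mathrm{pa}(v)},\qquad y_v(x)=f_v(z_v(x)).
$$
The objective of the network $f=(f_v)_{v\in U}$ is $g_f=y_o$. The *reachable set* of $v$ is $A_v(f)=z_v([0,1]^d)$.

In round $t$, the learner chooses $x_t$ and observes every $y_v(x_t)$. After $T$ rounds it recommends a point $\hat x$. Its simple and cumulative regrets are
$$
\max g_f-g_f(\hat x)\qquad\text{and}\qquad\sum_{t=1}^T\big(\max g_f-g_f(x_t)\big).
$$
We write $r^\star(T)$ and $R^\star(T)$ for their minimax expectations over randomized learners and the class $\mathcal F$ defined below.

**Function spaces.** The Hölder norm of order $\beta$ is the sum of the uniform norms of the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. The reproducing kernel Hilbert space of a Matérn kernel of smoothness $\beta$ on $[0,1]^{d_v}$ is the Sobolev space $H^{\beta+d_v/2}$, with an equivalent norm (Wendland, 2005).

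**Notation.** Distances are in $\ell_\infty$. Unless stated otherwise, constants $c,C,K$ depend only on the graph, the smoothness parameters and the kernels. A tilde hides powers of $\log(eT)$.

## 3 Optimization with consistent networks

**Assumption 1.** Each $v\in U$ has known parameters $\beta_v>0$ and $L_v,B_v\ge1$. With $\alpha_v=\min\{\beta_v,1\}$ and $\omega_v(r)=\min\{1,L_vr^{\alpha_v}\}$,
$$
|f_v(z)-f_v(z')|\le\omega_v(\|z-z'\|),\qquad \|f_v\|_v\le B_v .
$$
Here $\|\cdot\|_v$ is the Hölder norm of order $\beta_v$. If $\beta_v\ge1$, it may instead be the Matérn norm of smoothness $\beta_v$.

We call such functions *admissible* and let $\mathcal F$ be the class of admissible networks. It is compact in the uniform norm, so the maxima in Algorithm 1 exist.

> **Algorithm 1: Optimization with consistent networks**
>
> For $t=1,\dots,T$:
> 1. Let $\mathcal F_t\subseteq\mathcal F$ contain the networks that reproduce all node values observed so far.
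> 2. Choose $f^t\in\mathcal F_t$ to maximize $\max g_{f^t}$ (*optimism*), or draw it from the posterior (*Thompson sampling*).
> 3. Query $x_t\in\arg\max g_{f^t}$.
>
> Recommend the queried point with the largest observed output.

The algorithm does not need to know the reachable sets. They appear only in the analysis.

## 4 Analysis

In this section, we bound the error of a composition, state the regret bounds, and prove them from three lemmas given in Section 4.4.

### 4.1 Confidence intervals

An error at node $v$ can be amplified on its way to the output. Define $\Omega_o(e)=e$ and, for $v\neq o$,
$$
\Omega_v(e)=\max_{v\to u_1\to\cdots\to u_l=o}\ \omega_{u_l}\circ\cdots\circ\omega_{u_1}(e).
$$
The functions $\omega_v$ and $\Omega_v$ are nondecreasing and dominate the identity on $[0,1]$. Multiplying their argument by $\lambda\ge1$ multiplies their value by at most $\lambda$.

**Lemma 1 (Error of a composition).** For $f,f'\in\mathcal F$ and any $x$, with $z_v=z_v(x)$ computed under $f$,
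$$
|g_{f'}(x)-g_f(x)|\le\sum_{v\in U}\Omega_v\big(|f'_v(z_v)-f_v(z_v)|\big).
$$

*Proof.* Order $U$ topologically. Consider the hybrid networks that use $f$ on an initial segment and $f'$ on the rest. Two consecutive hybrids differ only in the function at one node $v$, and both supply it with the argument $z_v$. At each later node $u$, their discrepancy is at most $\omega_u$ of the largest discrepancy among its parents. Their outputs therefore differ by at most the summand for $v$. Sum over consecutive hybrids. ∎

### 4.2 Performance analysis

Suppose we may split the possible values of each node $u$, given its parents, into $W_u\ge1$ parts. The resulting resolutions are
$$
\rho_i(W)=\frac1{W_i}\ \text{ for inputs},\qquad \rho_u(W)=\frac{\omega_u\big(\max_{p\in\mathrm{pa}(u)}\rho_p(W)\big)}{W_u}\ \text{ for }u\in U.\tag{2}
$$

**Definition 1 (Resolution of a network).** For real $n\ge1$ and $0<\delta\le1$, let
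$$
\delta_v(n)=\min\Big\{\max_{p\in\mathrm{pa}(v)}\rho_p(W)\ :\ W\in[1,\infty)^V,\ \prod_uW_u\le n\Big\},
$$
$$
h_v(\delta)=\min\{\omega_v(\delta),B_v\delta^{\beta_v}\},\qquad
\varepsilon(n)=\max_{v\in U}\Omega_v\big(h_v(\delta_v(n))\big).
$$

Thus $\delta_v(n)$ is the resolution that $n$ cells give on the arguments of $v$. The function $h_v$ converts it into an error at $v$, and $\Omega_v$ converts that into an error at the output. For the lower bounds only, we need the norm constraint to leave room for the Lipschitz constant.

**Assumption 2.** For a sufficiently large constant $C_0$, every node satisfies $B_v\ge C_0L_v^{s_v}$. Here $s_v=\max\{\beta_v,1\}$ for Hölder nodes and $s_v=\beta_v+d_v/2$ for Matérn nodes.

**Remark 1.** For Hölder nodes this is a normalization, up to constants. A $[0,1]$-valued function of norm $B_v$ already satisfies the continuity condition with $L_v=O(B_v^{1/s_v})$.

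**Theorem 1.** Let $b=\max_v\max\{\beta_v,1\}$ and $\ell=\log(eT)$. Under Assumptions 1 and 2, for every $T\ge1$,
$$
c\,\ell^{-b|V|}\,\varepsilon(T)\ \le\ r^\star(T)\ \le\ C\ell^{b}\,\varepsilon(T),
$$
$$
c\,\ell^{-b|V|-1}\sum_{t=1}^T\varepsilon(t)\ \le\ R^\star(T)\ \le\ C\sum_{t=1}^T\varepsilon(t)\log^b(et).
$$
The upper bounds need only Assumption 1 and are attained by optimism. The cumulative upper bound also holds for the Bayesian regret of Thompson sampling under any prior on $\mathcal F$.

To find the exponent of $T$, let $\mathcal P_v$ be the set of directed paths $P=(u_0,\dots,u_l)$, with $l\ge0$, from an input to a parent of $v$. Put $a_P(u_i)=\prod_{j>i}\alpha_{u_j}$. The *flow dimension* of $v$ is
$$
D_v=\max\Big\{\sum_{P\in\mathcal P_v}\phi_P\ :\ \phi\ge0,\ \ \sum_{P\ni u}a_P(u)\phi_P\le1\ \text{ for all }u\in V\Big\}.\tag{3}
$$
This is a maximum flow in which each node emits at most one unit and multiplies the flow passing through it by $1/\alpha_u$. Let $a_v$ be the minimum of $\alpha_{u_1}\cdots\alpha_{u_l}$ over paths $v\to u_1\to\cdots\to u_l=o$, with $a_o=1$.

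**Theorem 2.** With constants that may depend on $(L_v,B_v)_{v\in U}$,
$$
\delta_v(n)\asymp n^{-1/D_v},\qquad \varepsilon(n)\asymp n^{-1/\kappa},\qquad\text{where}\quad \kappa=\max_{v\in U}\frac{D_v}{a_v\beta_v}.
$$
Hence, under Assumptions 1 and 2, $r^\star(T)=\tilde\Theta(T^{-1/\kappa})$. Moreover, $R^\star(T)=\tilde\Theta(T^{1-1/\kappa})$ if $\kappa\ge1$, and $R^\star(T)=\Theta(1)$ if $\kappa<1$.

The proof is in Appendix B.

**Remark 2.** Always $1\le D_v\le d_v$. If every $\beta_u\ge1$, Menger's theorem identifies $D_v$ with the size of the smallest vertex set meeting all paths in $\mathcal P_v$. With rougher nodes, $D_v$ can be fractional and can exceed $d$.

For example, take two inputs. Let each feed a Lipschitz output node directly, and also through two private nodes of smoothness $1/3$. Each input can deliver one unit through each private node and a further $1/3$ directly, so $\kappa=D_o=14/3$. Using in-degrees gives the exponent $6$, and so does treating $g_f$ as a $1/3$-Hölder function of two variables.

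**Corollary 1 (Cascades).** Consider $m$ fully connected layers with input widths $d_1=d,d_2,\dots,d_m$ and common parameters $\nu\ge1$, $L$, $B$. Then
$$
\varepsilon(T)=\max_{i\le m}\min\big\{1,\ L^{m-i+1}\delta_i,\ BL^{m-i}\delta_i^{\nu}\big\},\qquad \delta_i=\min_{j\le i}L^{i-j}T^{-1/d_j}.
$$
In particular, for all sufficiently large $T$,
$$
\varepsilon(T)=\begin{cases}BL^{m-1}T^{-\nu/d}&\text{if all hidden widths are at most }d,\\[2pt] BL^{\nu(m-1)}T^{-\nu/d}&\text{if all hidden widths exceed }d.\end{cases}
$$

The first case agrees with (1). In the second, the network can stretch and fold its $d$-dimensional reachable set inside a wider space, which creates many more places to search.

### 4.3 Proof of Theorem 1

**Step 1: Regularity of the resolution.** We claim that, for $n,\lambda\ge1$,
$$
\delta_v(n)\le\lambda\,\delta_v(\lambda n),\qquad \varepsilon(n)\le\lambda^b\varepsilon(\lambda n).\tag{4}
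$$
If $\prod W_u\le\lambda n$, we can write $W_u=\lambda_uW'_u$ with $\lambda_u,W'_u\ge1$, $\prod\lambda_u\le\lambda$ and $\prod W'_u\le n$. By induction in (2), $\rho_u(W')/\rho_u(W)$ is at most the product of the $\lambda_{u'}$ over $u$ and its ancestors. This proves the first inequality, and the second follows from it. Since $\delta_v(1)=1$, we also have
$$
\delta_v(n)\ge1/n,\qquad \varepsilon(n)\ge h_v(\delta_v(n))\ge n^{-b}.\tag{5}
$$

**Step 2: Counting large errors.** Consider any choices $f^t\in\mathcal F_t$, and let $e_t=|g_{f^t}(x_t)-g_f(x_t)|$. Fix $n\ge1$, put $\theta_v=h_v(\delta_v(n))$, and let $K$ be the constant of Lemma 4.

If $e_t>K|V|\varepsilon(n)$, some summand in Lemma 1 exceeds $K\Omega_v(\theta_v)\ge\Omega_v(K\theta_v)$. For this node,
$$
|(f^t_v-f_v)(z_v(x_t))|>K\theta_v .
$$
Assign round $t$ to $v$ and to a cube containing $z_v(x_t)$ in the cover of Lemma 2. Consistency makes $f^t_v-f_v$ vanish at every earlier $z_v(x_s)$. By Lemma 4 and (5), each pair of a node and a cube receives at most $C\log(en)$ rounds. Therefore, for a constant $C_1\ge1$,
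$$
\#\{t:e_t>K|V|\varepsilon(n)\}\le C_1n\log(en).\tag{6}
$$

**Step 3: Bounding the regret.** Let $e_{(j)}$ be the $j$-th largest error. Applying (6) with $n=j/(2C_1\log(ej))$, and then (4), gives
$$
e_{(j)}\le C\varepsilon(j)\log^b(ej).
$$
If this $n$ is below $1$, then $j$ is bounded and the same inequality follows from $e_{(j)}\le1$ and (5).

Under optimism, the regret of round $t$ is at most $e_t$. The simple regret is thus at most $e_{(T)}$, and the cumulative regret is at most $\sum_je_{(j)}$. Under Thompson sampling, $f^t$ and $f$ have the same law given the history, so $\mathbb E\max g_f=\mathbb E\,g_{f^t}(x_t)$. The Bayesian regret is therefore at most $\mathbb E\sum_te_t$.

**Step 4: Hiding a bump.** Fix $n$, let $v$ attain the maximum defining $\varepsilon(n)$, and put $\delta=\delta_v(n)$. Give the ancestors of $v$ the functions from Lemma 3. Then $A_v$ contains points $\zeta_1,\dots,\zeta_M$ at mutual distance at least $\delta$, where
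$$
M\ge cn/\log^{|V|}(en).\tag{7}
$$

Choose a path from $v$ to $o$ attaining $\Omega_v(h_v(\delta))$. Let each node $u\ne v$ on it depend only on the value $y$ of its predecessor. It returns $\omega_u(y)$ if $\beta_u<1$, and $1-e^{-L_uy}$ otherwise. These maps are admissible by fact (F3) of Appendix A. They are nondecreasing, vanish at zero, and lie between $\omega_u/2$ and $\omega_u$. Set all remaining functions other than $f_v$ to zero.

Fix a smooth $\psi$ with values in $[0,1]$, support in $(-\frac12,\frac12)^{d_v}$, and $\psi(0)=1$. Network $0$ has $f_v=0$. For $1\le j\le M$, network $j$ has
$$
f_v(z)=c\,h_v(\delta)\,\psi\big((z-\zeta_j)/\delta\big),
$$
which is admissible by fact (F2). The sets $S_j=\{x:\|z_v(x)-\zeta_j\|<\delta/2\}$ are disjoint. Outside $S_j$, network $j$ has the same node values as network $0$, and in particular has output zero. Its maximum is at least $c'\varepsilon(n)$.

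Take $n=CT\ell^{|V|}$, with $C$ large enough that $M\ge2(T+1)$. Fix the learner's random seed and run it on network $0$. Its queries and recommendation miss at least half of the sets $S_j$. On each corresponding network the run is identical, so every query and the recommendation have value zero. Averaging over $j$ and the seed, and using (4),
$$
r^\star(T)\ge c\,\ell^{-b|V|}\varepsilon(T),\qquad R^\star(T)\ge c\,\ell^{-b|V|}\,T\varepsilon(T).
$$
Finally, $R^\star$ is nondecreasing and $\sum_{t\le T}\varepsilon(t)\le\ell\max_{t\le T}t\varepsilon(t)$. This gives the cumulative lower bound. ∎

### 4.4 Reachable sets and a potential lemma

The first two lemmas show that $\delta_v(n)$ is the correct worst-case resolution.

**Lemma 2 (Covering).** For every $f\in\mathcal F$, the set $A_v(f)$ can be covered by at most $3^{|V|}n$ cubes of side $\delta_v(n)$ contained in $[0,1]^{d_v}$.

**Lemma 3 (Spreading).** Under Assumption 2, for every $v\in U$ and $n\ge1$ there is a network in $\mathcal F$ such that, for independent uniform $X,X'\in[0,1]^d$,
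$$
\Pr\big(\|z_v(X)-z_v(X')\|<\delta_v(n)\big)\le\pi_n:=\frac{C\log^{|V|}(en)}{n}.
$$
Its reachable set $A_v$ contains at least $c/\pi_n$ points at mutual distance at least $\delta_v(n)$.

The third lemma limits the number of large errors within one cube. It requires no regularity of the visited points, which matters because a reachable set may be fractal.

**Lemma 4 (Potential lemma).** There is a constant $K\ge1$ with the following property. Let $Q\subseteq[0,1]^{d_v}$ be a cube of side $\delta$, and let $h_v(\delta)\le\theta\le1$. Let $z_1,\dots,z_k\in Q$, and let each $q_j$ be a difference of two admissible functions at $v$. If $|q_j(z_i)|\le\theta$ for all $i<j$ and $|q_j(z_j)|>K\theta$ for all $j$, then $k\le C\log(2/\theta)$.

The proofs are in Appendix A.

## 5 Noisy observations

In this section Assumptions 1 and 2 hold, and constants may depend on $(L_v,B_v)_{v\in U}$ and on a known noise level $\sigma>0$.

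First suppose that a query returns each $y_v(x)$, $v\in U$, plus independent $\mathcal N(0,\sigma^2)$ measurement noise. The noise is not passed to later nodes. The learner now sees neither the exact values of the nodes nor the exact arguments that they supply to their children.

**Theorem 3.** If every $\beta_v\ge1$, the minimax cumulative regret under measurement noise is $\tilde\Theta\big(T^{(1+\kappa)/(2+\kappa)}\big)$.

Next suppose that intermediate values are hidden. We observe $T$ independent pairs $(X,g_f(X)+\sigma\xi)$, with $X$ uniform and $\xi$ independent standard Gaussian.

**Theorem 4.** If all nodes are Hölder, with arbitrary $\beta_v>0$, then
$$
\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\|\hat g-g_f\|_{L^2}^2=\tilde\Theta\big(T^{-2/(2+\kappa)}\big).
$$

Thus the rate of Schmidt-Hieber (2020) becomes minimax for every architecture once in-degrees are replaced by flow dimensions. The proofs are in Appendices C and D.

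## 6 Conclusion

We determined the minimax regret of optimizing a function network on any directed acyclic graph, up to logarithmic factors. The cost of a node depends on its smoothness, the dimension that can flow into it, and the amplification of its errors downstream. The same quantities determine the rates for Lipschitz networks under measurement noise and for compositional regression.

**Limitations.** The results concern the number of evaluations, and we do not claim that Algorithm 1 is computationally efficient. Constants and powers of logarithms depend on the graph. For Matérn nodes, we require smoothness at least one, and the lower bounds use Assumption 2. The minimax regret under measurement noise remains open when some node is rougher than Lipschitz.

## Appendix A: Proofs of the lemmas

We use three standard facts about the function spaces.

**(F1)** On a cube of side $\delta$, an admissible $f_v$ is uniformly within $Ch_v(\delta)$ of a polynomial of degree at most $\lceil\beta_v+d_v/2\rceil$. A constant gives error $\omega_v(\delta)$. Error $CB_v\delta^{\beta_v}$ follows from Taylor's theorem for Hölder nodes. For Matérn nodes, it follows from Sobolev embedding and the rescaled Bramble–Hilbert lemma (Dupont and Scott, 1980).

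**(F2)** For a fixed smooth, compactly supported $\psi$ and $\delta\le1$, scaling gives $\|\psi((\cdot-\zeta)/\delta)\|_v\le C\delta^{-\beta_v}$. Its increments at distance $r$ are at most $C(r/\delta)^{\alpha_v}$. If $0\le\psi\le1$, then $c\,h_v(\delta)\psi((\cdot-\zeta)/\delta)$ is therefore admissible for small $c$. At a Hölder node, so is any sum of such bumps with disjoint supports.

**(F3)** If $\beta_v\ge1$, a smooth function whose derivatives of each order $j\ge0$ are $O(L_v^j)$ has norm $O(L_v^{s_v})$, by interpolation. If $\beta_v<1$, a $[0,1]$-valued function with modulus $\omega_v$ has norm at most $1+L_v$. In both cases, Assumption 2 makes the norm at most $B_v$.

### A.1 Proof of Lemma 2

Let $W$ attain $\delta_v(n)$. For each node $u$, partition the real line into intervals of length $\rho_u(W)$. Label $x$ by the list of intervals containing its node values.

Reveal this label in topological order. Given the earlier entries, $y_u(x)$ ranges over a set of diameter at most $W_u\rho_u(W)$, by (2). The next entry therefore has at most $W_u+2\le3W_u$ possible values. So there are at most $3^{|V|}n$ labels. Points with the same label have $z_v(x)$ in a common cube of side $\delta_v(n)\le1$, which can be shifted into the unit cube. ∎

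### A.2 Proof of Lemma 3

**Random node functions.** Fix a smooth $\varphi:\mathbb R\to\mathbb R$, supported in $[-4,4]$, with $\varphi(s)=s$ on $[-3,3]$. For all $s<s'$,
$$
\max_{k\in\mathbb Z}|\varphi(s-k)-\varphi(s'-k)|\ge\min\{1,s'-s\}.\tag{8}
$$
Indeed, if $s'-s\le5$, choose $k$ with $s-k\in[-3,-2)$. Otherwise choose $k$ with $s-k\in[1,2)$.

Let $J_u=\{0\}$ if $\beta_u\ge1$, and $J_u=\{0,1,2,\dots\}$ otherwise. Independently for each $u\in U$, set
$$
f_u(z)=\frac12+c\sum_{i=1}^{d_u}\sum_{j\in J_u}2^{-j\alpha_u}\sum_{k\in\mathbb Z}\xi_{ijk}\,\varphi\big(2^jL_u^{1/\alpha_u}z_i-k\big),
$$
where the $\xi_{ijk}$ are independent and uniform on $[-1,1]$.

At any point, boundedly many $k$ contribute for each pair $(i,j)$. Increments at distance $r$ are thus at most
$$
cC\sum_{j\in J_u}2^{-j\alpha_u}\min\{1,2^jL_u^{1/\alpha_u}r\}\le cC'\omega_u(r).
$$
For small $c$, every realization takes values in $[0,1]$, has modulus $\omega_u$, and is admissible by (F3).

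Now fix $z,z'$ at distance $r>0$, and a coordinate $i$ attaining this distance. If $\beta_u\ge1$, take $j=0$. Otherwise take the smallest $j\ge0$ with $2^jL_u^{1/\alpha_u}r\ge1$. By (8), some $\xi_{ijk}$ enters $f_u(z)-f_u(z')$ with a coefficient of magnitude at least $c\,\omega_u(r)/2$. Conditioning on all the other variables gives
$$
\Pr\big(|f_u(z)-f_u(z')|\le\omega_u(r)/\lambda\big)\le C/\lambda\qquad(\lambda\ge1).\tag{9}
$$

**Collisions.** Draw $X,X'$ independently of the functions, and let $\Delta_u=|y_u(X)-y_u(X')|$. By (9) and induction, all $\Delta_u$ are positive almost surely. Define
$$
W_i=\frac1{\Delta_i}\ \text{ for inputs},\qquad W_u=\frac{\omega_u(\max_{p\in\mathrm{pa}(u)}\Delta_p)}{\Delta_u}\ \text{ for }u\in U.
$$
Then every $W_u\ge1$, and comparison with (2) shows that $\rho_u(W)=\Delta_u$. By the definition of $\delta_v(n)$,
$$
\|z_v(X)-z_v(X')\|<\delta_v(n)\quad\text{implies}\quad\prod_uW_u>n.
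$$

Reveal the pairs of node values in topological order. Given the earlier pairs, $\Pr(W_u\ge\lambda)\le C/\lambda$. This is (9) for $u\in U$, and follows from uniformity for inputs. Hence the conditional expectation of $W_u^\gamma$ is at most $C/(1-\gamma)$ for $0<\gamma<1$. Markov's inequality gives
$$
\Pr\Big(\prod_uW_u>n\Big)\le n^{-\gamma}\Big(\frac{C}{1-\gamma}\Big)^{|V|}.
$$
With $\gamma=1-1/\log(e^2n)$, the right side is at most $\pi_n$. By Fubini's theorem, some realization of the functions satisfies the same bound.

**Separation.** For this realization, take a maximal $\delta_v(n)$-separated subset of $A_v$, of size $M$. Then $A_v$ can be partitioned into at most $3^{d_v}M$ sets of diameter less than $\delta_v(n)$. By Cauchy–Schwarz, $z_v(X)$ and $z_v(X')$ fall in the same set with probability at least $1/(3^{d_v}M)$. Thus $M\ge3^{-d_v}/\pi_n$. ∎

### A.3 Proof of Lemma 4

Rescale $Q$ to the unit cube, and let $\Phi(z)\in[0,1]^p$ list the monomials of the degree in (F1). There are vectors $w_j$ with $|q_j-\langle w_j,\Phi\rangle|\le C\theta$ on $Q$. Since $|q_j|\le1$ and $\theta\le1$, equivalence of norms on polynomials gives $\|w_j\|_\infty\le C$.

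Maintain a basis of $\mathbb R^p$, initially $\theta$ times the standard basis. Before step $j$, each basis vector is either an initial vector or $\Phi(z_i)$ for some $i<j$. In both cases its inner product with $w_j$ has magnitude at most $C'\theta$.

Expand $\Phi(z_j)$ in this basis. If all coefficients had magnitude at most $2$, then $|q_j(z_j)|\le(2pC'+C)\theta$. Taking $K=2pC'+C$ rules this out. Replace a basis vector whose coefficient exceeds $2$ in magnitude by $\Phi(z_j)$. This more than doubles the absolute determinant.

The determinant starts at $\theta^p$ and never exceeds $p^{p/2}$, by Hadamard's inequality. Hence $k\le p\log_2(\sqrt p/\theta)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** On $[0,1]$ we have $r^{\alpha_u}\le\omega_u(r)\le L_ur^{\alpha_u}$. Replacing every $L_u$ by $1$ therefore changes $\delta_v$ and $\Omega_v$ by at most the factor $\prod_uL_u$.

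After this replacement, write $W_u=e^{c_u}$ and $\rho_u=e^{-k_u}$. Recursion (2) becomes $k_i=c_i$ for inputs and $k_u=c_u+\alpha_u\min_{p\in\mathrm{pa}(u)}k_p$ otherwise. Unrolling it gives
$$
\min_{p\in\mathrm{pa}(v)}k_p=\min_{P\in\mathcal P_v}\sum_{u\in P}a_P(u)c_u.
$$
We maximize this expression over $c\ge0$ with $\sum_uc_u\le\log n$. By homogeneity, the maximum is $(\log n)/D$, where
$$
D=\min\Big\{\sum_uc_u:\ c\ge0,\ \sum_{u\in P}a_P(u)c_u\ge1\text{ for all }P\in\mathcal P_v\Big\}.
$$
This is the linear programming dual of (3), so $D=D_v$ and $\delta_v(n)\asymp n^{-1/D_v}$.

On $[0,1]$ we also have $h_v(\delta)\asymp\delta^{\beta_v}$ and $\Omega_v(e)\asymp e^{a_v}$. Thus $\varepsilon(n)\asymp n^{-1/\kappa}$, and the rates follow from Theorem 1. When $\kappa<1$, the series in the upper bound converges, while $R^\star(T)\ge R^\star(1)>0$. ∎

**Corollary 1.** Let $w_j$ be the smallest $W_u$ among the $d_j$ nodes feeding layer $j$. The attainable vectors are exactly those with $w_j\ge1$ and $\prod_jw_j^{d_j}\le T$. By (2), the resolution of the arguments of layer $i$ is
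$$
\min_{j\le i}\frac{L^{i-j}}{w_j\cdots w_i}.
$$
For fixed $j$, the denominator is maximized by spending the entire budget on a narrowest layer $k\in[j,i]$, which gives $T^{1/d_k}$. Replacing $j$ by $k$ can only reduce the numerator. This proves the formula for $\delta_i$.

A node of layer $i$ has $\Omega_v(e)=\min\{1,L^{m-i}e\}$ on $[0,1]$, which gives the formula for $\varepsilon(T)$. For large $T$, its third term is the smallest when $\nu>1$. When $\nu=1$, we have $h_v(\delta)=\min\{1,\min\{B,L\}\delta\}$, so $B$ in the two special cases is to be read as $\min\{B,L\}$.

If all widths are at most $d$, then $\delta_i\le\delta_1$ and the maximum is attained at $i=1$. If all hidden widths exceed $d$, then eventually $\delta_i=L^{i-1}T^{-1/d}$, and the maximum is attained at $i=m$. ∎

## Appendix C: Proof of Theorem 3

**Algorithm.** Put $\theta(k)=\sigma\sqrt{2\log(2|V|T^3)/k}$, and let $K'$ be a large constant. We run optimism in epochs. Epoch $i$ records a point $x_i$, empirical node values $\bar y_{i,v}$, and a tolerance $\theta_i$.

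At the start of epoch $i$, choose $(f^i,x_i)$ to maximize $g_{f^i}(x_i)$. The maximum is over networks whose node values at each earlier $x_j$ are within $\theta_j$ of the recorded ones. If no such network exists, choose arbitrarily. Query $x_i$ repeatedly until the first count $k$ at which
$$
g_{f^i}(x_i)-\bar y_{i,o}>K'\theta(k),
$$
and then set $\theta_i=\theta(k)$.

**Regret of an epoch.** With probability at least $1-1/T$, the average noise at every node over every block of $k$ consecutive rounds has magnitude at most $\theta(k)$. The complementary event contributes at most $1$ to the expected regret, so we work on this event.

The true network is always feasible. Hence $e_i=g_{f^i}(x_i)-g_f(x_i)$ bounds the regret of each query in epoch $i$. If the epoch continues after $k$ queries, then $e_i\le(K'+1)\theta(k)$. An epoch of length $k$, completed or not, therefore has regret at most $C\sqrt{k\log(eT)}$. A completed epoch also satisfies $e_i>(K'-1)\theta_i$.

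**Number of epochs.** Consider the completed epochs with lengths in $[k,2k)$, and put $\theta=\theta(k)$. Their tolerances lie in $(\theta/2,\theta]$. For $j<i$ in this group, the node values of $f^i$ and $f$ at $x_j$ differ by at most $2\theta$. Since $f^i_v$ is Lipschitz,
$$
|(f^i_v-f_v)(z_v(x_j))|\le\theta':=2(1+\max_uL_u)\,\theta .
$$
Also $\Omega_v(e)\le Ce$. For large enough $K'$, Lemma 1 therefore gives a node with $|(f^i_v-f_v)(z_v(x_i))|>K\theta'$. In particular, a nonempty group has $\theta'<1$.

By Theorem 2, we can choose $n=C\theta^{-\kappa}\ge1$ so that $h_v(\delta_v(n))\le\varepsilon(n)\le\theta'$ for every $v$. Lemmas 2 and 4 then bound the size of the group by $Cn\log(2/\theta')=\tilde O(k^{\kappa/2})$. Its size is also at most $T/k$. Summing over dyadic $k$ and adding the final epoch, the regret is
$$
\tilde O\Big(\sqrt T+\max_{k\le T}\sqrt k\,\min\{k^{\kappa/2},T/k\}\Big)=\tilde O\big(T^{(1+\kappa)/(2+\kappa)}\big).
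$$

**Lower bound.** Use the networks from Step 4 of Section 4.3. Networks $0$ and $j$ differ only on $S_j$, and there each node value differs by at most $\varepsilon(n)$. Let $N_j$ count the queries in $S_j$. Some $j$ has $\mathbb E_0N_j\le T/M$. For this $j$, the Kullback–Leibler divergence between the laws of the interaction under networks $0$ and $j$ is at most $|V|T\varepsilon(n)^2/(2\sigma^2M)$.

Take $n=CT^{\kappa/(2+\kappa)}\log^{|V|}(eT)$. For large $C$, Theorem 2 and (7) make this divergence at most $1/8$, and give $M\ge2$. Pinsker's inequality yields $\mathbb E_jN_j\le T/2+T/4$. The expected regret on network $j$ is therefore at least $cT\varepsilon(n)=\tilde\Omega(T^{(1+\kappa)/(2+\kappa)})$. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Fix $n$. For each $v$, partition $[0,1]^{d_v}$ into equal cubes with side between $\delta_v(n)/2$ and $\delta_v(n)$. Encode a network $f$ by listing the cubes that meet each $A_v(f)$. For each listed cube, record the polynomial from (F1) in rescaled coordinates, with coefficients rounded to accuracy $h_v(\delta_v(n))$. By Lemma 2 and (5), this takes at most $Cn\log(en)$ bits.

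If $f$ and $f'$ have the same code, then $|f_v-f'_v|\le Ch_v(\delta_v(n))$ on $A_v(f)$. Lemma 1 gives $\|g_f-g_{f'}\|_\infty\le C\varepsilon(n)$. One representative per code thus forms a uniform net of this radius.

Least squares over $N$ uniformly bounded functions, with Gaussian noise, has risk at most a constant times the best squared approximation error plus $C\log(eN)/T$ (Schmidt-Hieber, 2020, Lemma 4). Here the risk is at most $C(n^{-2/\kappa}+n\log(en)/T)$. Taking $n=T^{\kappa/(2+\kappa)}$ proves the upper bound.

**Lower bound.** Choose $v$, $\delta$, the ancestor functions and the path to the output as in Step 4 of Section 4.3. Let $\mu$ be the law of $z_v(X)$. By Lemma 3 and Markov's inequality, at least half of its mass lies at points whose open $\delta$-ball has mass at most $2\pi_n$.

Take a grid of side $\delta/4$ and keep the cubes containing such points. Their concentric triples satisfy $\mu(3Q)\le2\pi_n$. By selecting one residue class modulo $3$ in each coordinate, we obtain a family $\mathcal Q$ whose triples have disjoint interiors and for which $\sum_{Q\in\mathcal Q}\mu(Q)\ge3^{-d_v}/2$.

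Let $\psi_Q$ be a rescaled fixed bump with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $3Q$. For $\tau\in\{0,1\}^{\mathcal Q}$, set
$$
f_v=c\,h_v(\delta)\sum_{Q\in\mathcal Q}\tau_Q\psi_Q,
$$
which is admissible by (F2). There is a number $\eta\asymp\varepsilon(n)$ such that the output lies in $[0,\eta]$ and equals $\eta\tau_Q$ whenever $z_v(x)\in Q$.

Changing one bit $\tau_Q$ changes the output only when $z_v(x)\in3Q$. The divergence between the two laws of the sample is thus at most $T\pi_n\eta^2/\sigma^2$. This is at most $1/2$ for $n=CT^{\kappa/(2+\kappa)}\log^{|V|}(eT)$ with $C$ large.

By Pinsker's inequality, the two laws are then within total variation distance $1/2$. Averaged over uniform $\tau$, every estimator therefore has expected squared error at least $c\eta^2\mu(Q)$ on $z_v^{-1}(Q)$. Summing over $\mathcal Q$ gives risk at least $c'\eta^2=\tilde\Omega(T^{-2/(2+\kappa)})$. ∎
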